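# When Does Semigroup Regularization Yield a Flow? Two Counterexamples and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Matinkia and Ray state that a differentiable deformation with $\phi_0=Id$ and $\phi_{2t-1}=\phi_t\circ\phi_{t-1}=\phi_{t-1}\circ\phi_t$ is the diffeomorphic flow of an autonomous ODE. We show that this statement is false, so it has no proof at full strength, simpler or otherwise. The analytic deformation $\phi_t(x)=(2\cos\pi t-1)x$ satisfies every hypothesis and collapses space to a point at $t=1/3$. A second counterexample is differentiable and consists of smooth diffeomorphisms of a closed cube that fix its boundary. We then give short proofs of two corrected statements. The first adds one identity, $\phi_t=\phi_1\circ\phi_{t-1}$, which is necessary and sufficient and requires no extra regularity or invertibility. The second keeps the original rule and applies to commuting $C^1$ families with nonsingular Jacobians.

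## 1 Introduction

Diffeomorphic image registration aligns two images by a smooth, smoothly invertible change of coordinates. Such maps are usually produced by integrating a velocity field. The SGDIR method of Matinkia and Ray [1] instead trains a network to output the deformation $\phi_t$ at every time $t\in[-1,1]$, and penalizes violations of the semigroup law only at the pairs of times $(t,t-1)$. Its main theoretical result, Proposition 1 of [1], asserts that these pairs are enough to make $\phi$ a flow.

That proposition cannot be proved as stated. In this paper we refute it and determine what must be added to it. Our contributions are the following:

- We give an analytic counterexample that is checked in one line.
- We show that the statement remains false on a closed cube when every $\phi_t$ is assumed to be a smooth diffeomorphism.
- We prove that, under the original hypotheses, the conclusion holds exactly when one further identity holds. For $C^1$ deformations, which include networks with smooth activations, the proof uses only calculus.
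- We prove that the original rule suffices for commuting $C^1$ families with nonsingular Jacobians.

These results concern the theoretical guarantee of [1] and leave its empirical findings untouched.

## 2 Related Works

### 2.1 Composition Rules in Learned Flows

The argument in [1] expands the composition rule along a binary tree, claims invertibility and closure under composition, and then identifies composition with addition of times. The supplement of the conference version [2] starts from the same rule and again proceeds through invertibility and closure. Our detailed comparison, in Section 5.1, is with [1]. Its observation that $\phi_t$ is invertible at dyadic times is correct, and we reprove and use it.

The doubling identity $\phi_{2t}=\phi_t\circ\phi_t$, an intermediate step below, underlies **scaling and squaring** [3] and, in a time-dependent form, **shortcut models** [4]. **TPFM-DIR** [5] anchors composition constraints at the endpoints for two-parameter flows. Our extra identity is similar in spirit, but our results do not address that setting.

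### 2.2 Duplication Equations and Periodic Maps

For translations, the composition rule reduces to the duplication equation $f(u)=f(u/2)+f((u+1)/2)$, which Artin studied in connection with the gamma function [6]. Its periodic $C^1$ solutions vanish, while lacunary Fourier series give nonzero continuous ones. The averaging step in our Proposition 4 is Artin's, and is a relative of the Herglotz trick [7]. Our second counterexample needs a nonzero periodic solution that is differentiable everywhere. We know of no reference for one, so we construct it.

Our first counterexample is a trigonometric form of the classical identity $p(z)p(-z)=p(z^2)$ for $p(z)=1+z+z^2$. Newman's theorem on periodic homeomorphisms [8, 9] is used only to extend Proposition 3 below $C^1$ regularity.

## 3 Preliminaries

Let $\Omega\subseteq\mathbb R^d$ be a connected open set or a closed cube. This covers both $\mathbb R^3$ and the cubical domains of [1]. A *deformation* is a continuous map $\phi:\Omega\times[-1,1]\to\Omega$ with $\phi_0=Id$, where $\phi_t=\phi(\cdot,t)$. The terms *differentiable* and $C^1$ refer to $(x,t)$ jointly. We write $\dot\phi_t$ for the time derivative and $D\phi_t$ for the spatial Jacobian. Products and powers of maps denote compositions.

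A deformation is a *flow* if

$$\phi_s\phi_t=\phi_{s+t}\qquad\text{whenever } s,\ t,\ s+t\in[-1,1].\tag{1}$$

If a flow is differentiable, each $\phi_t$ is a diffeomorphism with inverse $\phi_{-t}$, and differentiating Eq. 1 at $s=0$ gives the autonomous ODE

$$\dot\phi_t=\mathbf v\circ\phi_t,\qquad \mathbf v=\dot\phi_0.\tag{2}$$

Setting $t=0$ shows that $\dot\phi_0$ is the only possible velocity field for an autonomous ODE solved by $\phi$.

The *composition rule* of [1, Eq. 12] is

$$\phi_{2t-1}=\phi_t\phi_{t-1}=\phi_{t-1}\phi_t,\qquad t\in[0,1].\tag{3}$$

**Claim** ([1, Proposition 1]). *Every differentiable deformation satisfying Eq. 3 is a flow of diffeomorphisms solving Eq. 2.*

## 4 Counterexamples and Proposed Correction

**Proposition 1.** *The Claim is false, even for real-analytic deformations, both on $\mathbb R^d$ and on the open cube $(-1,1)^d$.*

*Proof.* Let $c(t)=2\cos\pi t-1$ and $\phi_t(x)=c(t)x$. Then $c(0)=1$ and

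$$c(t)\,c(t-1)=(2\cos\pi t-1)(-2\cos\pi t-1)=1-4\cos^2\pi t=-2\cos2\pi t-1=c(2t-1).$$

Thus $\phi_0=Id$ and Eq. 3 holds. But $c(1/3)=0$, so $\phi_{1/3}$ is constant. On the open cube, use $x_i\mapsto\tanh\big(c(t)\operatorname{artanh}x_i\big)$ in each coordinate. ∎

The example also has the form $x+t\mathbf F(x,t)$ prescribed in [1], with the analytic function $\mathbf F(x,t)=2x(\cos\pi t-1)/t$.

One might hope to save the Claim by assuming invertibility, a compact domain and a fixed boundary. These assumptions together are still not enough.

**Proposition 2.** *On a closed cube there is a differentiable deformation that satisfies Eq. 3 but neither Eq. 1 nor Eq. 2. Its maps $\phi_t$ are commuting, orientation-preserving $C^\infty$ diffeomorphisms that equal the identity near the boundary.*

*Proof.* See Appendix 7.1. ∎

To correct the Claim, we propose the *endpoint rule*

$$\phi_t=\phi_1\phi_{t-1},\qquad t\in[0,1].\tag{4}$$

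This rule is suggested by the similarity loss of [1]. If the fixed and moving images satisfy $I_f=I_m\circ\phi_1$, that loss asks for $I_m\circ\phi_t=I_m\circ\phi_1\circ\phi_{t-1}$. Eq. 4 asks for the same equality between the maps themselves. Penalizing its violation takes one more network evaluation, at time $1$, and no second sampled time.

**Proposition 3.** *A deformation satisfying Eq. 3 is a flow if and only if it satisfies Eq. 4. In particular, a differentiable deformation satisfying both rules extends to a one-parameter group of diffeomorphisms solving Eq. 2.*

*Proof.* See Appendix 7.2. ∎

The proof is short because the two rules give $\phi_{2t}=\phi_t^2$ and $\phi_{t+1}=\phi_1\phi_t$. Doubling modulo $1$ has a dense orbit, so all the maps commute. In the $C^1$ case, one differentiation then yields the ODE.

If commutativity and nonsingularity are known in advance, the original rule suffices.

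**Proposition 4.** *Let $\phi$ be a $C^1$ deformation satisfying Eq. 3. If the maps $\phi_t$ commute and $\det D\phi_t$ never vanishes, then $\phi$ is a flow.*

*Proof.* See Appendix 7.3. ∎

## 5 Ablation Study

### 5.1 Steps of the Original Argument

The counterexamples isolate three separate gaps in the proof in [1].

1. **Invertibility.** Lemma 1 of [1] passes from dyadic times to all times by continuity. A limit of invertible maps need not be invertible, as $\phi_{1/3}$ in Proposition 1 shows.
2. **Closure.** Corollary 1 of [1] assumes that an invertible composition belongs to the family. For $\phi_t(x)=c(t)x$ we have $\phi_{2/3}^2=4\,Id$, whereas $c$ takes values in $[-3,1]$.
3. **Addition of times.** The last step checks that addition is consistent with the tree expansions, which does not show that it is forced. The example of Proposition 2 is defined for all real times, invertible and closed under composition, yet times do not add.

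### 5.2 Effect of the Hypotheses

Neither rule can be dropped from the second assertion of Proposition 3. Eq. 3 alone fails by Proposition 1. Eq. 4 alone is satisfied by $\phi_t(x)=x+\sin(2\pi t)e_1$, which is not a flow.

Both counterexamples are commuting families. Hence Proposition 4 fails without nonsingularity, by Proposition 1. It also fails if $C^1$ is weakened to differentiable, by Proposition 2.

We do not know whether commutativity can be dropped from Proposition 4. In particular, we do not decide whether Eq. 3 alone forces a jointly $C^1$ family of diffeomorphisms to be a flow. That question has strictly stronger hypotheses than the Claim.

## 6 Conclusion

The composition rule of SGDIR implies neither invertibility nor the flow property, so the main theorem of [1] is false as stated. Adding the endpoint rule restores the entire conclusion under the original regularity assumption. Since every flow satisfies that rule, the correction excludes none of the deformations that the method is meant to learn.

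## 7 Appendix

### 7.1 Proof of Proposition 2

**Lemma 1.** *There is an everywhere differentiable, $1$-periodic function $f:\mathbb R\to\mathbb R$ with $f(15/16)=1$, $f(1)=0$, and*

$$f(u)=f\Big(\frac u2\Big)+f\Big(\frac{u+1}2\Big)\qquad\text{for all }u.\tag{5}$$

*Proof.* Write $Lf$ for the right side of Eq. 5. The operator $L$ preserves $1$-periodicity and differentiability, and $L^2f(u)=\sum_{j=0}^3f((u+j)/4)$.

*Construction.* Choose a smooth function $h_0$ that vanishes near $0$ and satisfies

$$h_0(u+\tfrac12)=-h_0(u),\qquad |h_0|\le1,\qquad h_0(15/16)=1.$$

Then $h_0$ is $1$-periodic and $Lh_0=0$. For $n\ge1$, let $E_n=\{0\}$ if $n$ is a perfect square, and $E_n=\{1,2\}$ otherwise. Define $1$-periodic functions $h_n$ by

$$h_n\Big(\frac{u+j}4\Big)=\begin{cases}h_{n-1}(u)/|E_n|,& j\in E_n,\\ 0,& j\notin E_n,\end{cases}\qquad u\in[0,1),\quad j\in\{0,1,2,3\}.$$

By induction, each $h_n$ is smooth and vanishes near the integers. With $k=\lfloor\sqrt n\rfloor$, the definition also gives:

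- (a) $L^2h_n=h_{n-1}$ and $|h_n|\le 2^{k-n}$.
- (b) If $h_n(y)\ne0$, then for $1\le i\le n$ the $i$-th base-4 digit of $y$ lies in $E_{n+1-i}$.

Here digits are those of the fractional part, with no infinite tail of 3s. By (a), the series $h=\sum_{n\ge0}h_n$ converges uniformly and $L^2h=h$. Hence $f=h+Lh$ satisfies $Lf=f$.

*Differentiability.* Suppose $k\ge3$ and $h_n(y)\neq0$. By (b), the first two zero digits of $y$ are at positions $n+1-k^2$ and $m=n+1-(k-1)^2$. These positions are $2k-1$ apart, and $m\le4k$. Digit $m+1$ is $1$ or $2$, because $(k-1)^2-1$ is a positive nonsquare. So every $u$ with $|u-y|<4^{-4k-1}$ shares the first $m$ digits of $y$, and its first two zero digits are also $2k-1$ apart.

A fixed $u$ has this last property for at most one $k$. Therefore, for all sufficiently large $n$, the function $h_n$ vanishes on the open interval of radius $4^{-4k-1}$ about $u$. For those $n$,

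$$\sup_{y\ne u}\frac{|h_n(y)-h_n(u)|}{|y-u|}\le 4^{4k+1}\,2^{k-n}\le 2^{9\sqrt n+2-n}.$$

These bounds are summable and every $h_n$ is smooth. By dominated convergence, $h$ is differentiable at $u$. Thus $h$ and $f$ are differentiable everywhere.

*Values.* If $u\in[7/8,1)$, then $u$ and $(u+1)/2$ begin with the digit $3$, and $u/2$ begins with the digits $1,3$. By (b) and $E_1=\{0\}$, every $h_n$ with $n\ge1$ vanishes at these three points. Hence $f=h_0+Lh_0=h_0$ on $[7/8,1)$. This gives $f(15/16)=1$ and, by continuity, $f(1)=0$. ∎

**Proof of Proposition 2.** Let $\tau(t)=t+f((t+1)/2)$. Eq. 5 at $u=0$ gives $f(1/2)=0$, so $\tau(0)=0$. Eq. 5 at $u=t$ gives

$$\tau(t)+\tau(t-1)=\tau(2t-1).$$

The function $\tau$ is differentiable. It is not linear, since $\tau(1)=1$ and $\tau(7/8)=15/8$.

Let $\Phi$ be the flow of a nonzero smooth vector field $\mathbf w$ with compact support in the interior of the cube, and set $\phi_t=\Phi_{\tau(t)}$. This is a differentiable deformation satisfying Eq. 3. Its maps are commuting, orientation-preserving smooth diffeomorphisms that equal the identity near the boundary.

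Since $\dot\phi_t=\tau'(t)\,\mathbf w\circ\phi_t$, Eq. 2 would say that

$$\big(\tau'(t)-\tau'(0)\big)\,\mathbf w\circ\phi_t=0.$$

As $\phi_t$ is onto and $\mathbf w\not\equiv0$, this would make $\tau$ linear on $[-1,1]$. So Eq. 2 fails, and so does Eq. 1, which implies it. ∎

**Remark 1.** The function $\tau$ maps $\mathbb R$ onto $\mathbb R$ because $f$ is bounded. Hence $\{\phi_t:t\in\mathbb R\}$ is closed under composition, as stated in Section 5.1.

### 7.2 Proof of Proposition 3

**Lemma 2.** *A deformation satisfying Eqs. 3 and 4 extends continuously to all real times so that, with $G=\phi_1$,*

$$\phi_{t+1}=G\phi_t,\qquad \phi_{2t}=\phi_t^2,\qquad \phi_s\phi_t=\phi_t\phi_s\qquad(s,t\in\mathbb R).\tag{6}$$

*The extension is $C^1$ if $\phi$ is, and $\phi_t$ is a homeomorphism for every dyadic rational $t$.*

*Proof.* At $t=1/2$, Eq. 3 says that $\phi_{1/2}$ and $\phi_{-1/2}$ are mutually inverse. Eq. 4 then gives $G=\phi_{1/2}^2$, with inverse $\phi_{-1/2}^2$.

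Two commuting maps whose product is bijective are both bijective. By Eq. 3 and induction on the denominator, $\phi_t$ is therefore bijective for dyadic $t\in(-1,1)$. Substituting Eq. 4 into Eq. 3 gives

$$G\phi_{t-1}\phi_{t-1}=\phi_{t-1}G\phi_{t-1}.$$

For dyadic $t\in(0,1)$ we cancel the last factor and find that $G$ commutes with $\phi_{t-1}$. By continuity and Eq. 4, $G$ commutes with the whole family.

Set $\phi_{t+k}=G^k\phi_t$ for $t\in[-1,1]$ and $k\in\mathbb Z$. Eq. 4 makes this definition consistent. It preserves continuity and $C^1$ regularity, because the open intervals $(k-1,k+1)$ cover $\mathbb R$. For $t\in[0,1]$,

$$\phi_t^2=G\phi_{t-1}\phi_t=G\phi_{2t-1}=\phi_{2t}.$$

Replacing $t$ by $t+k$ multiplies both sides by $G^{2k}$, so this holds for all real $t$. If $t=k/2^n$, then $\phi_t^{2^n}=G^k$, so $\phi_t$ has the continuous inverse $G^{-k}\phi_t^{2^n-1}$.

Finally, choose $\alpha$ whose binary expansion contains every finite word. The times $2^n\alpha+k$, with $n\ge0$ and $k\in\mathbb Z$, are dense in $\mathbb R$. The corresponding maps $G^k\phi_\alpha^{2^n}$ commute with one another. By continuity, all the maps commute. ∎

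**Proof of Proposition 3.** Eq. 4 is a special case of Eq. 1, which proves necessity. For sufficiency, extend $\phi$ by Lemma 2. We prove $\phi_s\phi_t=\phi_{s+t}$ for all real $s,t$. The assertion about differentiable deformations then follows as in Section 3.

*The $C^1$ case.* For each $x$, the function $P(s,t)=\phi_s(\phi_t(x))$ is symmetric. Hence

$$\partial_sP=\dot\phi_s(\phi_t(x)),\qquad \partial_tP=\dot\phi_t(\phi_s(x)).$$

Differentiating $\phi_{2t}(x)=P(t,t)$ gives

$$\dot\phi_{2t}=\dot\phi_t\circ\phi_t.\tag{7}$$

Eq. 2 holds at each integer $k$, by differentiating $\phi_{s+k}=\phi_s\phi_k$ at $s=0$. Suppose it holds at $2t$, with $t$ dyadic. Then Eq. 7 reads $\dot\phi_t\circ\phi_t=\mathbf v\circ\phi_t\circ\phi_t$, and cancelling $\phi_t$ gives Eq. 2 at $t$. So Eq. 2 holds at all dyadic times, and by continuity at all times.

Consequently $\partial_sP=\mathbf v(P)=\partial_tP$. Thus $P(s,t)=P(s+t,0)$, which is the required identity.

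*The general case.* In place of differentiation we use the following classical result.

> **Newman's theorem** [8, 9]. Let $M\subseteq\mathbb R^d$ be connected and open, let $U\subseteq M$ be an open ball, and let $N\ge2$. There is $\varepsilon>0$ such that any homeomorphism $\sigma$ of $M$ with $\sigma^N=Id$ that moves each point of $U$ by less than $\varepsilon$ is the identity.

We apply it to the interior $M$ of $\Omega$, which is dense in $\Omega$ and preserved by its homeomorphisms.

Take a closed ball $B\subset M$ of radius $2\rho$, and let $U$ be the concentric open ball of radius $\rho$. Choose $\eta>0$ so that $\phi_a\phi_b$ moves points of $B$ by at most $\rho$ whenever $|a|,|b|\le2\eta$. For $y\in U$, the map $x\mapsto y+x-\phi_a\phi_b(x)$ sends $B$ into itself. Brouwer's fixed point theorem therefore gives

$$U\subseteq\phi_a\phi_b(B)\qquad(|a|,|b|\le2\eta).\tag{8}$$

Fix $s=k/N\in[-\eta,\eta]$, where $N\ge2$ is a power of two. For dyadic $t\in[-\eta,\eta]$, put $\delta_t=\phi_{s+t}\phi_t^{-1}$. By Eq. 6, these homeomorphisms commute and $\delta_t^N=G^k$. So $\sigma=\delta_t\delta_{t'}^{-1}$ satisfies

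$$\sigma^N=Id,\qquad \sigma\circ(\phi_t\phi_{s+t'})=\phi_{s+t}\phi_{t'}.$$

The maps $\phi_t\phi_{s+t'}$ and $\phi_{s+t}\phi_{t'}$ coincide when $t=t'$. By uniform continuity on $B\times[-\eta,\eta]^2$, there is $\gamma>0$ such that they differ by less than $\varepsilon$ on $B$ whenever $|t-t'|<\gamma$. For such $t,t'$, Eq. 8 shows that $\sigma$ moves each point of $U$ by less than $\varepsilon$. Newman's theorem gives $\delta_t=\delta_{t'}$.

Moving from $0$ to $t$ in dyadic steps shorter than $\gamma$, we obtain $\delta_t=\delta_0=\phi_s$. Thus $\phi_{s+t}=\phi_s\phi_t$ for all dyadic $s,t\in[-\eta,\eta]$. Repeated squaring, using Eq. 6, extends this to all dyadic $s,t$. Continuity extends it to all real $s,t$. ∎

### 7.3 Proof of Proposition 4

Fix $x$ and define

$$P(s,t)=\phi_s(\phi_t(x)),\qquad J(s,t)=D(\phi_s\phi_t)(x),\qquad q(t)=D\phi_t(x)^{-1}\dot\phi_t(x).$$

The chain rule gives $\partial_tP=J\,q(t)$. Both $P$ and $J$ are symmetric, so $\partial_sP=J\,q(s)$.

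Differentiate $\phi_{2t-1}(x)=P(t,t-1)$ and cancel the invertible matrix $J(t,t-1)=D\phi_{2t-1}(x)$. This yields $2q(2t-1)=q(t)+q(t-1)$. Iterating, for every $s\in[-1,1]$,

$$q(s)=\frac1{2^n}\sum_{j=0}^{2^n-1}q\Big(-1+\frac{s+1+2j}{2^n}\Big).$$

Since $q$ is continuous, these Riemann sums tend to $\frac12\int_{-1}^1q$. So $q$ is constant, and $\partial_sP=\partial_tP$ on $[-1,1]^2$. Therefore $P(s,t)=P(s+t,0)$ whenever $s+t\in[-1,1]$, which is Eq. 1. ∎
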